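# Winners or Losers to Select by Reward Margins? Sharp Answers for Autoregressive Log-Linear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference pairs can be selected by the gap between their explicit and implicit reward margins. Huang et al. (2025) support this with a factor-two speed-up for tabular DPO. We study autoregressive log-linear policies, for which DPO is nonconvex, with exact rewards in $[0,1]$ and KL coefficient $\beta$. The two halves of a pair turn out to behave in opposite ways.

Suppose the gap selects only the winner, the loser is a fresh on-policy sample, and all pairs have equal weight. Training then targets the best policy, for the RLHF objective, that any rule choosing one response per candidate pool can produce. If the class contains this policy, convergence is global and dimension-free. With $N$ reference samples per pool, the target is the unconstrained optimum on every instance exactly when $N\ge e^{1/\beta}$. If every round is fitted exactly, $k$ rounds of self-play with $N$ candidates equal one round with $N^k$.

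Selecting the loser as well can trap training at the reference policy, even when the optimum is in the class. For on-policy candidates and equal weights, we determine the largest normalized gap up to which the mean update always points toward a realizable optimum. It is $(8+o(1))/\log N$ for the largest-gap pair. For an unselected loser it is exactly the positive root of $e^L-1=NL$, which is optimal among monotone rank rules.

## 1. Introduction

Direct alignment methods such as DPO (Rafailov et al., 2023) learn from pairs of responses. These pairs are usually drawn from a larger pool of scored candidates, so the selection rule is part of the training algorithm.

Huang et al. (2025) propose to score a pair by how far the policy's implicit reward margin is from the explicit one. Their basic metric is

$$M_1(x,y,y')=\big|\,[r(x,y)-r(x,y')]-[\hat r(x,y)-\hat r(x,y')]\,\big|.$$

They prove that the *adversarial sampler*, which takes the pair with the largest $M_1$, needs fewer than half the steps of uniform sampling. Their theorem gives every response its own parameter and lets the sampler see every response. Both samplers then have the same limit.

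A language model shares parameters across tokens, and its sampler sees a limited pool. Selection can now change where training ends. This leads to our question:

*Which policy does selection by the margin gap produce, and could any other selection produce a better one?*

The adversarial sampler makes two choices. Its winner maximizes $r-\hat r$, and its loser minimizes it. We analyze them separately, for autoregressive log-linear policies and exact rewards.

**Selecting the winner is optimal.** With an unselected on-policy loser and equal pair weights, gap selection is a stochastic subgradient method for a convex objective. The minimizer of that objective over all policies is the best policy obtainable by choosing one response from each pool (Theorem 3.1). This holds for every reward and every generator of pools, and the algorithm needs no knowledge of the generator. In particular, it learns a realizable optimum from an unknown generator that covers it, using pools of size proportional to the coverage coefficient, up to a logarithm (Theorem 3.2).

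**Optimality extends to self-play.** If each round is fitted exactly, repeating the rule is optimal among all schemes that select and imitate responses, after every number of rounds. It reaches the RLHF optimum within $\lceil 1/(\beta\log N)\rceil$ rounds and stays there (Theorem 4.1).

**Selecting the loser can stop learning.** For every $\beta$ and all large enough $N$, there is a realizable one-parameter instance on which the adversarial sampler is trapped at the reference policy (Theorem 3.4). With on-policy candidates, its region of guaranteed progress shrinks like $8/\log N$. With an unselected loser, the region grows like $\log N$ (Theorem 4.2). The tabular comparison with uniform sampling can therefore reverse (Corollary 4.3).

Ranking responses by $r-\hat r$ already appears as a variant of RAFT (Dong et al., 2023). Our contribution is to identify its limit, prove its optimality, and give the sharp thresholds. Appendix A discusses related work, and Appendix B contains all proofs.

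## 2. Preliminaries

**RLHF objective.** Prompts $x$ follow a distribution with finite support. Responses are strings of $H$ tokens from a finite vocabulary. The reward satisfies $r(x,y)\in[0,1]$, and the reference policy $\pi_{\rm ref}$ is positive. Expectations and divergences of policies are averaged over prompts. The objective and its maximizer are

$$J(\pi)=\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),\qquad \pi^*(y|x)\propto\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}.$$

They satisfy $J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*)$.

**Autoregressive log-linear policies.** At a prefix $s$, which includes the prompt, the next token has law

$$\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)\,e^{\langle\theta,\phi(s,a)\rangle},\qquad \theta\in\mathbb R^d,\quad \|\phi(s,a)-\phi(s,a')\|\le1 .$$

This models fine-tuning of the last layer. We call an instance *realizable* if $\pi^*=\pi_{\theta^*}$ for some $\theta^*$.

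Each token log-probability is a linear function minus a log-sum-exp, and its gradient is a centered feature. Hence

$$\log\pi_\theta(y|x)\text{ is concave in }\theta,\qquad \|\nabla\log\pi_\theta(y|x)\|\le H,\qquad \mathbb E_{y\sim\pi_\theta}\nabla\log\pi_\theta(y|x)=0. \tag{1}$$

An implicit reward margin is a difference of two such concave functions. This is why DPO is nonconvex here.

**Preference updates.** The implicit reward is $\hat r=\beta\log(\pi_\theta/\pi_{\rm ref})$. Let $\Delta r$ and $\Delta\hat r$ be the signed margins of a winner $y_w$ over a loser $y_l$. We consider updates

$$\theta^+=\theta+\eta\,\omega(\Delta r,\Delta\hat r)\,\big[\nabla\log\pi_\theta(y_w|x)-\nabla\log\pi_\theta(y_l|x)\big] \tag{2}$$

with a pair weight $\omega\ge0$. The *mean update* is $\mathbb E[\theta^+-\theta]/\eta$.

Let $\sigma$ be the logistic function. Up to constant factors, the standard weights are as follows.

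- Soft-label DPO has $\omega=|\sigma(\Delta r)-\sigma(\Delta\hat r)|$, with the pair oriented so that $\Delta r\ge\Delta\hat r$.
- The pair-dependent learning rate in the proof of Huang et al. gives $\omega=|\Delta r-\Delta\hat r|$.
- Hard-label DPO has $\omega=\sigma(-\Delta\hat r)$.
- The *unit weight* $\omega=1$ is a hard-label DPO step whose loss uses the current policy as its reference.

Our positive results use the unit weight.

## 3. The Gap Metric

### 3.1 Metric Formulation

Define the *gap* of a response under a policy $\pi$ by

$$u_\pi(x,y)=\log\frac{\pi^*(y|x)}{\pi(y|x)}.$$

It equals $(r-\hat r)/\beta$ up to a function of the prompt. Responses can therefore be ranked by it, and $M_1(x,y,y')=\beta\,|u_\pi(x,y)-u_\pi(x,y')|$.

**Selectable policies.** Each prompt comes with a random nonempty pool $\mathcal C$ of responses. The law of the pool is arbitrary. Its members may be dependent and may come from unknown models.

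A policy $Q$ is *selectable* if some randomized rule chooses one member of each pool so that the chosen response has law $Q(\cdot|x)$. The rule may know the entire instance. The selectable policies form a compact convex set $\mathcal S$. Since $J$ is strictly concave, there is a unique best one,

$$Q^*=\arg\max_{Q\in\mathcal S}J(Q).$$

No learner that reproduces the law of its selected responses can do better than $Q^*$.

**The potential of a policy.** We measure a policy by the expected largest gap in a pool:

$$\Phi(\pi)=\mathbb E\max_{y\in\mathcal C}u_\pi(x,y).$$

> **Algorithm 1: Select the winner, sample the loser**
>
> **Input:** radius $B$ and number of steps $T$. Set $\theta_0=0$ and $\eta=B/(2H\sqrt T)$.
>
> For $t=0,\dots,T-1$:
> 1. Draw a prompt $x$ and its pool $\mathcal C$.
> 2. Let $y_w$ maximize $r-\hat r_{\theta_t}$ over $\mathcal C$.
> 3. Draw $y_l\sim\pi_{\theta_t}(\cdot|x)$ independently.
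> 4. Apply (2) with $\omega=1$, and project onto $\{\|\theta\|\le B\}$.
>
> **Return:** $\hat\pi=\pi_{\bar\theta}$, where $\bar\theta=\frac1T\sum_{t<T}\theta_t$.

By (1), the loser contributes nothing to the mean update. It can be omitted without affecting the bounds below.

### 3.2 Theoretical Analysis

**Selecting the winner.** Algorithm 1 only compares gaps within a pool. Its target is nevertheless $Q^*$.

**Theorem 3.1.** *Fix any reward and any law of pools, and let*

$$\mathrm{Err}(\pi)=\mathbb E\max_{y\in\mathcal C}\log\frac{Q^*(y|x)}{\pi(y|x)}.$$

*(a) Every positive policy $\pi$, log-linear or not, satisfies*

$$\mathrm{KL}(Q^*\|\pi)\le\Phi(\pi)-\Phi(Q^*)\le \mathrm{Err}(\pi).$$

*(b) For autoregressive log-linear policies, Algorithm 1 satisfies*

$$\mathbb E\,\mathrm{KL}(Q^*\|\hat\pi)\le\min_{\|\theta\|\le B}\mathrm{Err}(\pi_\theta)+\frac{2BH}{\sqrt T}.$$

*The first term vanishes if $Q^*=\pi_\theta$ for some $\|\theta\|\le B$.*

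Such bounds also control the objective. For any policy $Q$,

$$J(Q)-J(\hat\pi)=(\mathbb E_Q-\mathbb E_{\hat\pi})[r-\hat r_{\bar\theta}]-\beta\,\mathrm{KL}(Q\|\hat\pi)\le(1+2\beta BH)\sqrt{\mathrm{KL}(Q\|\hat\pi)/2},$$

by Pinsker's inequality and $|\hat r_{\bar\theta}|\le\beta BH$.

The next result says how large a pool must be to reach $\pi^*$ itself.

**Theorem 3.2.** *Suppose $\pi^*=\pi_{\theta^*}$ with $\|\theta^*\|\le B$.*

*(a) Let pools consist of $N$ independent draws from an unknown policy $\mu$ with $\pi^*\le\Gamma\mu$. Then*

$$\mathbb E\,\mathrm{KL}(\pi^*\|\hat\pi)\le \frac{2BH}{\sqrt T}+4BH\,e^{-N/\Gamma}.$$

*(b) Let $\mu=\pi_{\rm ref}$. If $N\ge e^{1/\beta}$, then $Q^*=\pi^*$ and the second term can be dropped. If $N<e^{1/\beta}$, there is a realizable instance in which $\pi^*$ is not selectable.*

Coverage thus determines how many responses are scored. For given $B$ and $H$, the number of updates does not depend on coverage, dimension or vocabulary size.

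**Uniqueness of the metric.** Suppose the winner instead maximizes some score $g(r,\hat r)$. For a fully parametrized softmax, $\pi^*$ is a rest point of the mean update exactly when the winner has law $\pi^*$ there. This forces the score to treat equal gaps equally.

**Proposition 3.3.** *Let pools consist of $N\ge e^{1/\beta}$ independent reference samples. Suppose that in every two-response instance, some tie-breaking rule gives the winner law $\pi^*$ when the current policy is $\pi^*$. Then $g(a,a-c)=g(b,b-c)$ whenever $0\le a<c<b\le1$.*

The ratio between the two rewards also has an exact meaning. For $\alpha>0$, the score $r-\alpha\hat r$ ranks by the gap for KL coefficient $\alpha\beta$. By Theorem 3.1, choosing this ratio amounts to choosing the regularization strength.

**Selecting the loser.** On a pool, the adversarial sampler takes the largest-gap response as winner and the smallest-gap response as loser.

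Consider a one-parameter instance with $\theta^*>0$. We call a sampler *trapped* if, for some $c\in(0,\theta^*)$, its mean update is at most $-c$ for every $\theta\in(0,c]$. The same then holds for every smaller $c$. Any small move from the reference toward the optimum is pushed back.

**Theorem 3.4.** *Suppose*

$$(\log N-3)\,\log\cosh\frac1{2\beta}\ \ge\ \frac1\beta .$$

*There is a realizable instance with one prompt, three tokens, binary rewards, $d=1$ and $\theta^*=1/\beta$, in which $\pi_\theta$ has expected reward $\sigma(\theta)$ and the adversarial sampler is trapped. This holds for pools of $N$ independent draws from either $\pi_{\rm ref}$ or $\pi_\theta$, and for every continuous weight $\omega\ge0$ with $\omega(1,0)>0$.*

*If training starts at $0$ and is projected onto a fixed interval $[-B,B]$ containing $\theta^*$, then for all small $\eta$ it exceeds $c$ within $T$ steps with probability at most $T^2e^{-c'/\eta}$. Here $c'>0$ does not depend on $T$ or $\eta$.*

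The theorem covers all four weights of Section 2.

## 4. Self-Play Data Generation

### 4.1 Scaling with Training Rounds

In self-play, the trained policy generates the next pools. For a positive policy $\rho$, let $\mathcal S_N(\rho)$ be the set of policies selectable from $N$ independent draws of $\rho$. Let $\mathsf T_N\rho$ be the maximizer of $J$ over this set. By Theorem 3.1, it is the target of one round of gap selection. The reference policy in $J$ and $\hat r$ stays fixed.

**Theorem 4.1.** *For all positive integers $N$ and $M$,*

$$\mathsf T_N\mathsf T_M=\mathsf T_{NM}.$$

*Let $N\ge2$ and $Q_k=\mathsf T_N^k\pi_{\rm ref}$.*

*(a) Every sequence with $\rho_0=\pi_{\rm ref}$ and $\rho_{j+1}\in\mathcal S_N(\rho_j)$ satisfies $J(\rho_k)\le J(Q_k)$ for all $k$.*

*(b) We have $Q_k=\pi^*$ whenever $k\ge1/(\beta\log N)$. For each smaller $k$, there is an instance in which no such sequence has $\rho_k=\pi^*$.*

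*(c) Suppose $Q_1,\dots,Q_k$ lie in $\{\pi_\theta:\|\theta\|\le B\}$. Run Algorithm 1 for $k$ rounds, drawing the pools of round $j$ from the previous output $\hat\pi_{j-1}$, with $\hat\pi_0=\pi_{\rm ref}$. Then $\mathbb E\,\mathrm{KL}(Q_k\|\hat\pi_k)\to0$ as $T\to\infty$.*

Planning over several rounds therefore gains nothing. For $\beta=0.1$, five candidates and seven exactly fitted rounds always suffice. A single round can need more than $22{,}000$ candidates.

### 4.2 Scaling with the Number of Candidates

We now assume only that $\pi^*$ is realizable, and we draw $N\ge2$ candidates from the current policy at every step. Sort them as $y_{(1)},\dots,y_{(N)}$ by increasing gap, breaking ties at random.

A *rank rule* draws ranks $i\ge j$ from a fixed distribution and takes a unit-weight step on $(y_{(i)},y_{(j)})$. Its net weights are

$$w_i=\Pr(\text{winner has rank }i)-\Pr(\text{loser has rank }i).$$

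The rule is *monotone* if $w_1\le\dots\le w_N$ and $w\ne0$. Three examples are the adversarial sampler, a uniformly chosen pair, and *best-versus-random*, which takes $i=N$ and $j$ uniform on $\{1,\dots,N\}$.

Call a rule *$L$-safe* if its mean update has positive inner product with $\theta^*-\theta$ whenever

$$0<\max_{y,y'}M_1(x,y,y')/\beta\le L .$$

This must hold in every realizable one-prompt instance, for all $\beta$, $d$, $H$ and vocabularies. The *safe radius* is the supremum of such $L$. Within it, the mean dynamics have no spurious rest point and strictly decrease $\|\theta-\theta^*\|$.

For real $n>1$, let $L_n$ be the positive root of $e^L-1=nL$. It increases with $n$, with $L_2\approx1.256$ and $L_n=\log n+\log\log n+o(1)$.

**Theorem 4.2.**

*(a) Best-versus-random has safe radius exactly $L_N$. A uniformly chosen pair has safe radius exactly $L_2$.*

*(b) Every monotone rank rule has safe radius at most $L_n$, where $n=1+w_N/|w_1|\le N$. Equality $n=N$ holds only if $w$ is proportional to the weights of best-versus-random. Whenever $1/\beta>L_n$, the rule is trapped on a realizable instance with $H=2$ and binary rewards.*

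*(c) The adversarial sampler has safe radius $(8+o(1))/\log N$ as $N\to\infty$.*

The asymmetry comes from one identity. For a response with prefixes $s_0,\dots,s_{H-1}$,

$$\langle\nabla\log\pi_\theta(y|x),\theta^*-\theta\rangle=u_{\pi_\theta}(x,y)+A(y),\qquad A(y)=\sum_{h<H}\mathrm{KL}\big(\pi_\theta(\cdot|s_h)\,\|\,\pi^*(\cdot|s_h)\big). \tag{3}$$

The term $A\ge0$ does not appear in the margins. It adds to the progress made on a winner and subtracts from the progress made on a loser. For an unselected loser, $u+A$ has mean zero. Selecting the loser can pick out the responses with the largest $A$.

**Corollary 4.3.** *For all large $N$, with $\beta=(\log N)/9$, there is a realizable one-parameter instance on which the adversarial sampler is trapped, while the mean update of a uniformly chosen pair points toward $\theta^*$ throughout $[0,\theta^*)$.*

## 5. Discussion

**Conclusion.** Applied to the winner, the margin gap defines an objective whose minimizer is the best selectable policy, and exact self-play preserves this optimality. Applied to the loser as well, it can create traps, which lie closer to the optimum as the pool grows. The tabular model hides this difference because $A$ is constant when $H=1$.

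**Limitations and future work.** The convergence results need log-linear token logits, exact rewards and unit pair weights. Theorem 3.1(a) applies to arbitrary networks but does not show that they can be optimized. Optimality is relative to imitating one response per pool, and methods that reweight data or extrapolate from pairs can leave that set. Theorem 4.2 does not assert that a trajectory stays inside the safe region. The traps are worst-case constructions, and we report no experiments. The variant $M_{AP}$, which Huang et al. designed for noisy reward models, remains to be analyzed.

## Impact Statement

These results concern how faithfully training follows a given reward. They give no assurance that the reward reflects human values.

## A. Related Work

**Samplers for DPO.** Shi et al. (2024) and Huang et al. (2025) compare convergence rates of samplers in tabular models. Han et al. (2026) choose pairs by experimental design. Kim et al. (2026) and A. Huang et al. (2026) study how on-policy training gains or loses coverage. Xiao et al. (2025) observe that best-versus-worst pairs can become less effective as the pool grows. They rank by explicit reward, so their finding is analogous to Theorem 4.2(c) but does not follow from it.

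**Selection and distillation.** Algorithm 1 combines the KL-penalized ranking of RAFT with an on-policy loser, as used by Chen et al. (2024). Rejection sampling (Liu et al., 2024) and soft best-of-$N$ (Verdun et al., 2025) also approximate $\pi^*$. They rely on knowing the proposal distribution, which Theorems 3.1 and 3.2(a) do not. Barla et al. (2026) obtain single-policy coverage guarantees with an unknown generator in a different feedback model, that of noisy preference labels. Sessa et al. (2024) use the fact that ordinary best-of-$N$ composes multiplicatively. Theorem 4.1 establishes this for the optimal KL-regularized selection.

**Autoregressive theory.** Mousavi-Hosseini and Erdogdu (2026) analyze policy gradients when there is a unique correct response satisfying a margin condition. Foster et al. (2025) show that coverage limits computation under response-level sampling, and they go beyond this limit with multi-turn exploration. We consider selection among complete responses.

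**Tools.** The selectable set is familiar from reduced-form auctions (Border, 1991) and multi-draft decoding (Sun et al., 2023). Lemma B.1 is an instance of the optimality condition of Fujishige (1980). We also use the standard stochastic subgradient estimate (Nemirovski et al., 2009) and a classical moment bound for increasing processes (Garsia, 1973). The forms we need are proved below.

## B. Proofs

### B.1 Proof of Theorem 3.1

A linear criterion is maximized by choosing its maximizer in each pool. Therefore

$$\Phi(\pi)=\max_{Q\in\mathcal S}\mathbb E_Q\,u_\pi. \tag{4}$$

The policy $Q^*$ minimizes $\mathrm{KL}(Q\|\pi^*)$ over $\mathcal S$. It is positive on every response that can occur in a pool. Otherwise, mixing in a little uniform selection would lower the divergence, because $z\log z$ has slope $-\infty$ at zero.

Let $Q\in\mathcal S$ be positive on those responses. The derivative of the divergence at $Q$ toward $Q'\in\mathcal S$ is $\mathbb E_Qu_Q-\mathbb E_{Q'}u_Q$. By convexity and (4),

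$$Q=Q^*\iff\Phi(Q)=\mathbb E_Q\,u_Q. \tag{5}$$

**Part (a).** By (4) and (5),

$$\Phi(\pi)-\Phi(Q^*)\ge\mathbb E_{Q^*}[u_\pi-u_{Q^*}]=\mathrm{KL}(Q^*\|\pi).$$

The upper bound follows from $u_\pi=u_{Q^*}+\log(Q^*/\pi)$ and subadditivity of the maximum.

**Part (b).** Fix $\theta$ with $\|\theta\|\le B$. Let $G_t$ be the bracket in (2), so that $\|G_t\|\le2H$. Conditional on the past, (1) gives

$$\mathbb E\langle G_t,\theta-\theta_t\rangle\ge\mathbb E\big[u_{\pi_{\theta_t}}(x,y_w)-u_{\pi_\theta}(x,y_w)\big]\ge\Phi(\pi_{\theta_t})-\Phi(\pi_\theta).$$

The last step uses that $y_w$ maximizes the current gap. Projection does not increase the distance to $\theta$, so

$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\eta\langle G_t,\theta-\theta_t\rangle+4\eta^2H^2.$$

By (1), $\Phi(\pi_\theta)$ is convex in $\theta$. Summing over $t$ and applying Jensen's inequality gives

$$\mathbb E\,\Phi(\hat\pi)-\Phi(\pi_\theta)\le\frac{B^2}{2\eta T}+2\eta H^2=\frac{2BH}{\sqrt T}. \tag{6}$$

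Apply the lower bound of (a) to $\hat\pi$ and the upper bound to $\pi_\theta$. ∎

### B.2 Proofs of Theorem 3.2 and Proposition 3.3

The problem defining $Q^*$ separates over prompts, so we fix a prompt when studying it. Put $f_N(p)=1-(1-p)^N$. A response in $U$ can be selected only if the pool meets $U$. Hence

$$Q(U)\le f_N(\rho(U))\qquad\text{for all }Q\in\mathcal S_N(\rho). \tag{7}$$

**Lemma B.1.** *A positive $Q\in\mathcal S_N(\rho)$ equals $\mathsf T_N\rho$ if and only if (7) is an equality for every set $U=\{u_Q>t\}$.*

*Proof.* The layer-cake formula gives

$$\Phi(Q)-\mathbb E_Qu_Q=\int_{\mathbb R}\big[f_N(\rho(u_Q>t))-Q(u_Q>t)\big]\,dt.$$

The integrand is a nonnegative, right-continuous step function. Now apply (5). ∎

**Theorem 3.2(a).** Accept each candidate $y$ with probability $\pi^*(y)/(\Gamma\mu(y))$. Select the first accepted candidate, or an arbitrary one if none is accepted. This gives a selectable $Q$ within total variation $(1-1/\Gamma)^N\le e^{-N/\Gamma}$ of $\pi^*$.

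Since $|u_{\hat\pi}|\le2BH$, (4) yields

$$\Phi(\hat\pi)\ge\mathrm{KL}(\pi^*\|\hat\pi)-4BHe^{-N/\Gamma}.$$

Apply (6) with $\theta=\theta^*$, noting that $\Phi(\pi^*)=0$.

**Theorem 3.2(b).** Let $N\ge e^{1/\beta}$, so that $N\ge2$. For a set $U$ with $p=\pi_{\rm ref}(U)\in(0,1)$,

$$1-\pi^*(U)\ge\frac{1-p}{1-p+pe^{1/\beta}}\ge\frac{1-p}{1+(N-1)p}>(1-p)^N. \tag{8}$$

The last inequality follows from $1-p<e^{-p}$ and $1+z\le e^z$. Thus $\pi^*(U)<f_N(p)$.

Suppose $Q^*\ne\pi^*$. Then $U=\{u_{Q^*}>0\}$ is nonempty and proper. Lemma B.1 gives $\pi^*(U)>Q^*(U)=f_N(p)$, a contradiction. So $Q^*=\pi^*$, and Theorem 3.1(b) gives the rate.

For the converse, take two responses with rewards $0$ and $1$, and let $\phi=r$. Give the rewarded response reference probability $p$. Its optimal probability is $pe^{1/\beta}/(1-p+pe^{1/\beta})$. If $N<e^{1/\beta}$ and $p$ is small, this exceeds $Np\ge f_N(p)$, violating (7). ∎

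**Proposition 3.3.** Take two responses with rewards $a$ and $b$. Choose $\pi_{\rm ref}$ so that $\beta\log\mathbb E_{\pi_{\rm ref}}e^{r/\beta}=c$. At $\pi^*$, the implicit rewards are then $a-c$ and $b-c$.

If the two scores differ, the higher-scoring response wins whenever it is in the pool. It is selected with probability $f_N(p)$, where $p$ is its reference probability. By (8), this exceeds its probability under $\pi^*$. ∎

### B.3 Proof of Theorem 3.4

**The instance.** Put $L=1/\beta$ and $\kappa=\log\cosh(L/2)\in(0,L/2)$. Let $q=2\log N/H$, with $H$ large. The tokens are *win*, *lose* and *continue*. A prefix is *live* if it consists only of *continue* tokens. At live prefixes, use these reference probabilities and features:

| Position | win | lose | continue |
|---|---|---|---|
| before $H$ | $q/2$, $\ \phi=\frac12$ | $q/2$, $\ \phi=-\frac12$ | $1-q$, $\ \phi=\kappa/L$ |
| $H$ | $1/2$, $\ \phi=\frac12$ | $1/4$, $\ \phi=-\frac12$ | $1/4$, $\ \phi=-\frac12$ |

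At all other prefixes, tokens are uniform and $\phi=0$. The reward is $1$ if *win* is played at a live prefix, and $0$ otherwise. Under $\pi_\theta$, the success probability from any live prefix is $\sigma(\theta)$.

The optimal policy satisfies $\pi^*(a|s)\propto\pi_{\rm ref}(a|s)\,\mathbb E_{\pi_{\rm ref}}[e^{Lr}\mid s,a]$. At a live prefix before position $H$, these conditional expectations are $e^L$, $1$ and $(1+e^L)/2$. They equal $e^{L/2}e^{L\phi(s,a)}$, as they also do at position $H$. Hence $\pi^*=\pi_{\theta^*}$ with $\theta^*=L$.

**Gradients.** Let $\tau$ be the position at which the reward is decided. Direct differentiation gives

$$\psi(y):=\partial_\theta\log\pi_\theta(y)\big|_{\theta=0}=r(y)-\frac12+\frac\kappa L X(y),\qquad X=\begin{cases}q\tau-1,&\tau<H,\\ q(H-1),&\tau=H.\end{cases}$$

Under $\pi_{\rm ref}$, $X$ is independent of $r$. It has mean zero by (1), and $|X|\le2\log N$.

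We have $u_{\pi_\theta}=Lr-\theta\psi+\text{const}+O(\theta^2)$, and there are finitely many responses. For small $\theta>0$, successes therefore rank above failures. Within each class, a larger $X$ means a smaller gap.

**The mean update as $\theta\downarrow0$.** Both pool laws tend to $N$ independent reference draws. If all rewards in the pool agree, the winner has the smallest $X$ and the loser the largest. Such pools contribute at most zero to the limit.

Call the other pools *mixed*. In a mixed pool, the winner has the smallest value $X_w$ among the successes, and the loser has the largest value $X_l$ among the failures. These pools contribute

$$\omega(1,0)\,\Pr(\text{mixed})\Big(1-\frac\kappa L\,\mathbb E[X_l-X_w\mid\text{mixed}]\Big). \tag{9}$$

Since $X_w$ is a minimum of mean-zero variables, $\mathbb E[X_w\mid\text{mixed}]\le0$.

As $H\to\infty$, the bounded variable $X+1$ converges in law. Its limit dominates $\min(E,2\log N)$, where $E$ is a standard exponential. The maximum of $m\le N$ copies of this minimum has mean at least

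$$\sum_{j\le m}\frac1j-\frac m{N^2}\ \ge\ \log(m+1)-\frac1N .$$

The number $m$ of failures is $\mathrm{Bin}(N,\frac12)$. So $\mathbb E\frac1{m+1}\le\frac2{N+1}$ and $\Pr(\text{mixed})\ge\frac12$. Jensen's inequality gives $\mathbb E[\log(m+1)\mid\text{mixed}]\ge\log\frac{N+1}4$. Consequently

$$\liminf_{H\to\infty}\mathbb E[X_l-X_w\mid\text{mixed}]\ge\log\frac{N+1}4-\frac1N-1>\log N-3 .$$

By hypothesis $\kappa(\log N-3)\ge L$, so (9) is negative for large $H$. Fix such an $H$. The mean update then has a negative limit as $\theta\downarrow0$, and the sampler is trapped.

**Escape probability.** On $[-B,B]$, each step has length at most $G\eta$ for some constant $G$. Let $G\eta\le c/2$.

Suppose the iterate exceeds $c$ by time $T$, and consider its last entry into $(0,c]$ before it first does so. That entry lands at or below $c/2$. The remaining $n$ steps all start in $(0,c]$ and gain more than $c/2$. Their centered increments, taken before projection, must therefore sum to at least $c/2+c\eta n$.

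For a fixed starting time and a fixed $n$, Azuma's inequality bounds this probability by

$$\exp\Big(-\frac{(c/2+c\eta n)^2}{8G^2\eta^2n}\Big)\le\exp\Big(-\frac{c^2}{4G^2\eta}\Big).$$

A union bound over at most $T^2$ choices completes the proof. ∎

### B.4 Proof of Theorem 4.1

Let $Q=\mathsf T_N\rho$. We first show that every upper level set $U$ of $u_Q$ is an upper level set of $u_\rho$.

Take $y\in U$ and $y'\notin U$, and put $p=\rho(U)$. Lemma B.1 gives $Q(U)=f_N(p)$. Apply (7) to $U\setminus\{y\}$ and to $U\cup\{y'\}$. By concavity of $f_N$,

$$Q(y)\ge f_N(p)-f_N(p-\rho(y))\ge f_N'(p)\,\rho(y),$$

$$Q(y')\le f_N(p+\rho(y'))-f_N(p)\le f_N'(p)\,\rho(y').$$

Since $u_\rho=u_Q+\log(Q/\rho)$, it follows that $u_\rho(y)>u_\rho(y')$, as claimed.

Now let $Q'=\mathsf T_M\rho$ and $Q''=\mathsf T_NQ'$. The policy $Q''$ lies in $\mathcal S_{NM}(\rho)$: select within $N$ groups of $M$ draws, then select among the group winners. An upper level set $U$ of $u_{Q''}$ is also one of $u_{Q'}$. Two applications of Lemma B.1 give

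$$Q''(U)=f_N(Q'(U))=f_N(f_M(\rho(U)))=f_{NM}(\rho(U)).$$

The converse direction of the lemma yields $Q''=\mathsf T_{NM}\rho$.

**Parts (a) and (b).** We have shown $Q_k=\mathsf T_{N^k}\pi_{\rm ref}$. The grouping argument gives $\rho_k\in\mathcal S_{N^k}(\pi_{\rm ref})$, which proves (a). For (b), apply the threshold argument of Theorem 3.2(b) with $N^k$ candidates. That argument did not use realizability.

**Part (c).** In round $j$, let $\Phi$ and $\hat\Phi$ be the potentials for pools from $Q_{j-1}$ and from $\hat\pi_{j-1}$. The two pool laws are within total variation $N\,\mathrm{TV}(Q_{j-1},\hat\pi_{j-1})$. On every pool,

$$\big|\max_{\mathcal C}u_{\hat\pi_j}-\max_{\mathcal C}u_{Q_j}\big|\le2BH.$$

Theorem 3.1(a) therefore gives

$$\mathrm{KL}(Q_j\|\hat\pi_j)\le\Phi(\hat\pi_j)-\Phi(Q_j)\le\hat\Phi(\hat\pi_j)-\hat\Phi(Q_j)+4BHN\,\mathrm{TV}(Q_{j-1},\hat\pi_{j-1}).$$

Put $\varepsilon_j=\mathbb E\,\mathrm{KL}(Q_j\|\hat\pi_j)$. By (6) and Pinsker's inequality,

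$$\varepsilon_j\le2BH/\sqrt T+3BHN\sqrt{\varepsilon_{j-1}},\qquad\varepsilon_0=0.$$

The claim follows by induction. ∎

### B.5 Proof of Theorem 4.2

Write $u=u_{\pi_\theta}$ and $S(y)=\langle\nabla\log\pi_\theta(y),\theta^*-\theta\rangle$. Expectations are under $\pi_\theta$, so $\mathbb Ee^u=1$ and $\mathbb ES=0$. The inner product in the definition of safety is

$$D=\sum_iw_i\,\mathbb E\,S(y_{(i)}).$$

At each prefix, $\log\frac{\pi^*(a|s)}{\pi_\theta(a|s)}$ and $\langle\theta^*-\theta,\phi(s,a)\rangle$ differ by a constant. Centering both under $\pi_\theta(\cdot|s)$ and summing over tokens proves (3), that is, $S=u+A$.

**Step 1: best-versus-random is $L_N$-safe.** The loser has law $\pi_\theta$, so

$$D=\mathbb ES(y_{(N)})\ge\mathbb E\max_iu(y_i).$$

Put $L=L_N$ and $v=u-\min u\in[0,L]$. Then $u=v-\log\mathbb Ee^v$. Let $p_t=\Pr(v>t)$.

The function $v$ is the average of $L\mathbf 1\{v>t\}$ over $t\in[0,L]$. Convexity of $\log\mathbb E\exp$ and the identity $e^L-1=NL$ give

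$$\mathbb E\max_iu(y_i)\ge\int_0^Lk(p_t)\,dt,\qquad k(p)=f_N(p)-\frac1L\log(1+NLp).$$

Here $k(0)=k(1)=0$. The derivative $k'(p)$ has the sign of

$$(N-1)\log(1-p)+\log(1+NLp).$$

This function is strictly concave and vanishes at $0$. Its slope there is positive because $L>1$, and it tends to $-\infty$ at $1$. So $k$ first increases and then decreases, and $k>0$ on $(0,1)$.

Since $u$ is nonconstant, $p_t\in(0,1)$ on an interval. Hence $D>0$.

**Step 2: the upper bound for monotone rules.** Since $\sum_iw_i=0$, we have $w_1<0<w_N\le(N-1)|w_1|$. Equality requires $w_1=\dots=w_{N-1}$.

Let $L=1/\beta>L_n$. Take tokens $\{0,1\}$ and $H=2$, and reward only the response $11$. The reference emits $1$ with probability $\delta$, both initially and after a $1$. It is uniform after a $0$. Put

$$\lambda=\log(1+\delta(e^L-1)),\qquad\phi(\varnothing,1)=\lambda/L,\qquad\phi(1,1)=1,$$

and set all other features to zero. The formula for $\pi^*(a|s)$ in B.3 gives $\theta^*=L$.

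Up to a common additive constant, $L\,\partial_\theta\log\pi_\theta(y)$ at $\theta=0$ equals

$$0\ \text{ for }00\text{ and }01,\qquad \lambda-\delta L>0\ \text{ for }10,\qquad \lambda+(1-\delta)L\ \text{ for }11 .$$

For small $\theta>0$, the response $10$ therefore ranks lowest and $11$ ranks highest. Their reference probabilities are $\delta(1-\delta)$ and $\delta^2$. As $\theta\downarrow0$, $L$ times the mean update tends to

$$(\lambda-\delta L)\big(N\delta w_1+O(\delta^2)\big)+\big(L+O(\delta)\big)\big(N\delta^2w_N+O(\delta^4)\big).$$

Since $\lambda=\delta(e^L-1)+O(\delta^2)$, this equals

$$N\delta^2|w_1|\,\big(nL-(e^L-1)\big)+O(\delta^3),$$

which is negative for small $\delta$. The rule is trapped.

The range of $u$ tends to $L$ as $\theta\downarrow0$, so the safe radius is at most $L$. Letting $L\downarrow L_n$ proves (b). Together with Step 1, it gives the radius of best-versus-random.

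A uniformly chosen pair consists of two independent samples. Its mean update is twice that of best-versus-random with $N=2$. This completes (a).

**Step 3: the upper bound for the adversarial sampler.** Fix $\epsilon>0$ and let $1/\beta=(8+\epsilon)/\log N$. Since $\log\cosh(L/2)=L^2/8+O(L^4)$, Theorem 3.4 applies for large $N$. In its instance, the range of $u$ tends to $1/\beta$ as $\theta\downarrow0$. So the radius is at most $(8+\epsilon)/\log N$.

**Step 4: the matching lower bound.** Suppose $u$ is nonconstant with range at most $L$. Put $R=\mathbb E[u(y_{(N)})-u(y_{(1)})]>0$. By (3),

$$D\ge R-\mathbb E\max_iA(y_i). \tag{10}$$

We bound the last term by a multiple of $R$. All $o(1)$ terms below depend only on $N$.

*Reduction to quadratic variation.* For a function $Y$ of the response, let

$$Y_h=\mathbb E[Y\mid s_h],\qquad\langle Y\rangle=\sum_{h<H}\mathrm{Var}(Y_{h+1}\mid s_h),$$

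where $s_H$ is the full response.

Take $Z=e^u$. Then $Z\in[e^{-L},e^L]$, its range is at most $\ell_0=Le^L$, and $Z_h=\pi^*(s_h)/\pi_\theta(s_h)$. The $h$-th term of $A$ is $\mathbb E[z-1-\log z\mid s_h]$ with $z=Z_{h+1}/Z_h$. Taylor's theorem gives $z-1-\log z\le(z-1)^2/(2\min(1,z)^2)$. Hence

$$A\le\tfrac12e^{2L}\langle Z\rangle. \tag{11}$$

*A maximal inequality.* Suppose $Y$ has range at most $\ell$, and write $a_h=\mathrm{Var}(Y_{h+1}\mid s_h)$. Then

$$\mathbb E\Big[\sum_{j\ge h}a_j\,\Big|\,s_h\Big]=\mathrm{Var}(Y\mid s_h)\le\ell^2/4.$$

We have $\langle Y\rangle^m\le m!\sum_{h_1\le\dots\le h_m}a_{h_1}\cdots a_{h_m}$. Summing out the last index by conditioning, repeatedly, gives $\mathbb E\langle Y\rangle^m\le m!\,(\ell^2/4)^m$.

For $\ell>0$ and $0<\gamma<1$, it follows that $\mathbb E\exp(4\gamma\langle Y\rangle/\ell^2)\le1/(1-\gamma)$. Jensen's inequality with $\gamma=1-1/\log N$ yields

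$$\mathbb E\max_i\langle Y\rangle(y_i)\le\frac{\ell^2}{4\gamma}\log\frac N{1-\gamma}=(1+o(1))\frac{\ell^2\log N}4 . \tag{12}$$

The bound is trivial when $\ell=0$.

*Separating the tails.* Let $K=(\log N)^{1/3}$ and $\alpha=K/N<1/2$. Choose quantiles $a\le b$ with

$$\Pr(Z<a)\le\alpha\le\Pr(Z\le a),\qquad\Pr(Z>b)\le\alpha\le\Pr(Z\ge b).$$

Let $Y$ be $Z$ clipped to $[a,b]$. Put $Y'=Z-Y$ and $\ell=b-a\le\ell_0$. Then

$$\langle Z\rangle\le(1+1/K)\langle Y\rangle+(1+K)\langle Y'\rangle,\qquad \mathbb E\max_i\langle Y'\rangle(y_i)\le N\,\mathbb EY'^2\le K\ell_0\,\frac{\mathbb E|Y'|}\alpha .$$

Since $K(1+K)=o(\log N)$, combining these with (12) gives

$$\mathbb E\max_i\langle Z\rangle(y_i)\le(1+o(1))\,\frac{\ell_0\log N}4\Big(\ell+\frac{\mathbb E|Y'|}\alpha\Big). \tag{13}$$

*Comparison with the observed gap.* Let $F$ be the distribution function of $Z$, and let $\chi(p)=1-p^N-(1-p)^N$. The expected range of $Z$ over the $N$ candidates is $\int\chi(F(t))\,dt$, and it is at most $e^LR$.

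The function $\chi$ is concave and symmetric about $1/2$, with $\chi(0)=0$ and $\chi(\alpha)\ge1-2e^{-K}$. Therefore

$$\chi(p)\ge(1-2e^{-K})\min\{1,\ p/\alpha,\ (1-p)/\alpha\}.$$

Integrating over $t<a$, over $a\le t<b$ and over $t\ge b$ gives

$$e^LR\ge(1-2e^{-K})\Big(\ell+\frac{\mathbb E|Y'|}\alpha\Big). \tag{14}$$

Combining (10), (11), (13) and (14),

$$D\ge R\,\Big(1-(1+o(1))\,e^{4L}\,\frac{L\log N}8\Big).$$

For fixed $\epsilon\in(0,8)$ and $L=(8-\epsilon)/\log N$, this is positive once $N$ is large. With Step 3, this proves (c). ∎

### B.6 Proof of Corollary 4.3

Use the instance of B.3 with $L=9/\log N$. It traps the adversarial sampler for large $N$.

For each response, $u_{\pi_\theta}$ is convex in $\theta$. It vanishes at $\theta^*=L$ and lies in $[-L,L]$ at $\theta=0$. On $[0,\theta^*]$, the chord bound gives $u_{\pi_\theta}\le L$.

The tangent at $0$ gives $u_{\pi_\theta}\ge-L-L|\psi|$. Since $\kappa\le L^2/8$,

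$$L|\psi|\le L/2+2\kappa\log N\le 3L.$$

The range of $u_{\pi_\theta}$ is thus at most $5L$, which is below $L_2$ for large $N$. It is nonzero for $\theta<\theta^*$, because $\pi_\theta$ and $\pi^*$ have different expected rewards. By Theorem 4.2(a), the mean update of a uniformly chosen pair is positive throughout $[0,\theta^*)$. ∎
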